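\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\iip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\newcommand{\bb}{\mathsf{b}}
\newcommand{\g}{\mathrm{g}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\bPi}{\boldsymbol{\Pi}}

\title[Controlled Lagrangians without First Integrals]{Controlled Lagrangians without First Integrals and Global Balancing of the Off-Center Pendulum Skate}
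\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a global stabilization theorem for a class of nonholonomic Euler--Poincar\'e equations with internal rotors, using a controlled Lagrangian but no first integrals.
In this class the rotors act along coordinates of the advected parameter.
When that parameter is frozen, the remaining momenta either stay constant or contract as in the Chaplygin sleigh.
Several rotors require a flatness condition, and convergence to the set of steady motions requires a sign condition on the amended potential.
The main application is the pendulum skate with one rotor along its blade and unrestricted torque.
Garcia and Ohsawa obtained Lyapunov stability of upright sliding in the integrable case, where the center of mass is above the contact point.
We allow any inertia tensor and any offset of the center of mass along the blade.
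For every nonzero offset, one smooth feedback prevents falling and takes every motion to upright sliding with the rotor at rest, almost always exponentially fast.
We also determine exactly which sliding equilibria can be stabilized.
\end{abstract}

\maketitle

\section{Introduction}
\subsection{Motivating Example: Off-Center Pendulum Skate}
Picture a rigid body standing on a short blade that glides on ice.
The blade can turn and lean, but it can neither pitch nor slip sideways.
This model of a figure skater is due to Gzenda and Putkaradze~\cite{GP}.
Garcia and Ohsawa~\cite{GO} named it the \textit{pendulum skate} and fitted it with a rotor whose axis is parallel to the blade.

Take a body frame $\{\bE_1,\bE_2,\bE_3\}$ at the contact point, with $\bE_1$ along the blade.
Turn it about $\bE_1$ so that the center of mass is at
\[
  \bA=a\bE_1+l\bE_3 .
\]
We assume $l>0$ throughout and call $a$ the \textit{offset}.
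For each $v\in\R$, upright straight motion at speed $v$ is an equilibrium of the reduced equations, called a \textit{sliding equilibrium}.
We call it \textit{forward} if $av>0$, so that the center of mass leads the contact point, and \textit{backward} if $av<0$.

Garcia and Ohsawa extended the matching conditions of Bloch, Leonard, and Marsden~\cite{BLM} to Euler--Poincar\'e equations with symmetry-breaking constraints \cite[Proposition~16]{GO}.
They used them to make the sliding equilibria Lyapunov stable when $a=0$ and the inertia tensor is diagonal \cite[Proposition~19]{GO}.
That conclusion is local, and since the closed loop is conservative, a perturbed skate in general keeps rocking.
The proof rests on two first integrals that are linear in the velocities.
These are lost as soon as $a\neq0$ \cite[Theorem~1]{GP}, and the simulations in \cite{GP} then indicate chaos.
Matching remains possible, but it does not settle stability: we shall see that it leaves backward sliding unstable for every gain.

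Other related methods also need integrals or are local.
The nonholonomic matching of Zenkov, Bloch, and Marsden~\cite{ZBMflat} assumes that the momentum equation defines an integrable distribution.
Their approach through the Lyapunov--Malkin theorem~\cite{ZBM98,ZBMLM} applies near an equilibrium.
Hochgerner~\cite{Ho} combines feedback dissipation with Casimirs for Lie--Poisson systems, which have no nonholonomic constraints.
To our knowledge, no global stabilization result is available for the off-center skate.

\subsection{Main Results and Outline}
Our approach is to replace the conservation laws by differential inequalities, and to require matching only up to terms that the closed loop dissipates.

In Section~\ref{sec:setting} we describe the class of systems.
It is narrower than the class for which \cite{GO} establishes matching, but it contains every pendulum skate, and hence the system for which \cite{GO} proves stabilization.
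In Section~\ref{sec:estimates} we derive the inequalities, which hold for every control input.

In Section~\ref{sec:control} we construct the feedback and prove the main result, Theorem~\ref{thm:main}.
Every closed-loop solution keeps the advected parameter in a prescribed coordinate box, whatever its initial velocities.
Under a sign condition on the boundary of the box, it approaches the set of steady motions.
The theorem also gives a criterion for Lyapunov stability that includes the rotor momenta.

In Section~\ref{sec:skate} we treat the skate with an arbitrary positive definite inertia tensor $\mathbb{I}=(I_{ij})$.
Theorem~\ref{thm:skate} shows that one smooth feedback prevents falling and makes all sliding equilibria with $av\ge0$ stable.
If $a\neq0$, \textit{every} motion converges to upright sliding with the rotor at rest, and almost every motion converges exponentially to forward sliding.
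In the case studied in \cite{GO}, every motion converges to a steady one.
Theorem~\ref{thm:sharp} completes the picture: the sliding equilibrium at speed $v$ can be stabilized if and only if
\[
  av\ge0\qquad\text{or}\qquad I_{13}\neq mal,
\]
where $m$ is the total mass.
Finally, Proposition~\ref{prop:obstructions} rules out some natural strengthenings, such as asymptotic stability of a prescribed speed under $C^1$ feedback.
As in \cite{GO}, the constraints are bilateral and no bound is imposed on the torque.

Several ingredients come from earlier work.
Reversing the sign of a kinetic term is the mechanism of \cite{BLM,GO}.
Transported momenta and the amended potential are used as in \cite{ZBM98,ZBMflat}.
Saturated feedback of a shifted momentum is the forwarding idea of Teel~\cite{Te} and Mazenc and Praly~\cite{MP}; see \cite{POK} for forwarding applied to a pendulum with an inertia wheel.
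The monotonicity of the forward velocity of the Chaplygin sleigh is classical.
What we add is Lemma~\ref{lem:estimates}, which makes these tools compatible at all velocities, and the Lyapunov functions built from it.

\section{Nonholonomic Euler--Poincar\'e Equations with Rotors}
\label{sec:setting}
\subsection{Equations of Motion}
Let a Lie group with Lie algebra $\mathfrak{s}$ act linearly on the space $X^*$ of advected parameters $\Gamma$.
The body velocity $\xi$ is constrained to a subspace $\mathfrak{d}(\Gamma)\subset\mathfrak{s}$.
All spaces are finite-dimensional and all data are smooth.
With $d$ rotors, completing the square in the rotor velocities $\dot\theta\in\R^d$ puts the reduced Lagrangian of \cite[Section~6]{GO} in the form
\[
  \ell_{\rm r}=\tfrac12\iip{\xi}{\xi}
  +\tfrac12(\dot\theta+\bb\xi)\cdot\mathbb{J}(\dot\theta+\bb\xi)-U(\Gamma).
\]
Here $\iip{\cdot}{\cdot}$ is an inner product on $\mathfrak{s}$, the matrix $\mathbb{J}$ is symmetric positive definite, and $\bb\colon\mathfrak{s}\to\R^d$ is linear.
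Let $h:=\mathbb{J}(\dot\theta+\bb\xi)$ be the rotor momentum and $u\in\R^d$ the torque.
The equations of motion \cite[Proposition~7 and Section~6]{GO} are $\dot\Gamma=-\xi\Gamma$, $\dot h=u$, and
\begin{equation}\label{eq:NHEP}
  \iip{\dot\xi}{\eta}+u\cdot\bb\eta
  =\iip{\xi}{[\xi,\eta]}+h\cdot\bb[\xi,\eta]
  +\Bigl\langle\eta\Gamma,\frac{\delta U}{\delta\Gamma}\Bigr\rangle
  \qquad\forall\eta\in\mathfrak{d}(\Gamma).
\end{equation}

Our first assumption says that the rotors act along coordinates of the advected parameter.

\begin{assumption}\label{asm:1}
There are a bounded box $\mathcal{I}=\prod_{i=1}^d(r_i^-,r_i^+)$ containing $0$ and a smooth embedding $r\mapsto\Gamma(r)$ of $\bar{\mathcal{I}}$ into $X^*$ with the following properties.
The spaces $\mathfrak{d}(r):=\mathfrak{d}(\Gamma(r))$ form a smooth family of dimension $d+n$, the map $\bb$ sends each of them onto $\R^d$, and
\[
  -\xi\Gamma(r)=\sum_i(\bb\xi)_i\,\partial_i\Gamma(r),
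  \qquad
  \bb[\xi,\eta]=0
  \qquad\forall\xi,\eta\in\mathfrak{d}(r).
\]
\end{assumption}

Write $s:=\bb\xi$ and regard $U$ as a function of $r$.
Then the equations of motion become
\begin{equation}\label{eq:reduced}
  \dot r=s,\qquad \dot h=u,\qquad
  \iip{\dot\xi}{\eta}=\iip{\xi}{[\xi,\eta]}-(\nabla U+u)\cdot\bb\eta
  \quad\forall\eta\in\mathfrak{d}(r).
\end{equation}
The phase space is $\{(r,\xi,h): r\in\mathcal{I},\ \xi\in\mathfrak{d}(r),\ h\in\R^d\}$.
By \textit{stable} we always mean Lyapunov stable in this space.

\begin{example}[Pendulum skate]\label{ex:skate}
Here $\xi=(\bOmega,\bY)\in\mathfrak{se}(3)$ is the pair of angular and linear body velocities, and $\bGamma$ is the upward unit vector in the body frame.
The bracket and the action are
\[
  [(\bOmega,\bY),(\bOmega',\bY')]=(\bOmega\times\bOmega',\ \bOmega\times\bY'-\bOmega'\times\bY),
  \qquad \xi\bGamma=\bOmega\times\bGamma.
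\]
We have $d=1$ and
\[
  \iip{\xi}{\xi}=\bOmega\cdot\mathbb{I}\bOmega+m|\bY+\bOmega\times\bA|^2,
  \qquad \bb\xi=\bOmega\cdot\bE_1,
  \qquad U=m\g\,\bA\cdot\bGamma,
\]
where $\g>0$ is the gravitational acceleration.
The matrix $\mathbb{I}$ is the inertia tensor about the center of mass, less the axial moment of the rotor.
It may be any symmetric positive definite matrix.

Let $r=\phi$ be the lean angle, so that $\bGamma=(0,\sin\phi,\cos\phi)$, and take $\mathcal{I}=(-\pi/2,\pi/2)$.
We say that the skate \textit{falls} if $|\phi|$ reaches $\pi/2$.
The constraints are \cite{GP,GO}
\[
  \bOmega=s\bE_1+\omega\bGamma,\qquad \bY=v\bE_1 .
\]
Assumption~\ref{asm:1} holds because $\bGamma\times\bOmega=s\,d\bGamma/d\phi$, and because the cross product of two admissible angular velocities is normal to $\bE_1$.

Define
\begin{gather*}
  \bar I_1:=I_{11}+ml^2,\qquad
  H(\phi):=\bGamma\cdot\mathbb{I}\bGamma+ma^2,\qquad
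  \kappa(\phi):=I_{12}\sin\phi+(I_{13}-mal)\cos\phi,\\
  w:=v+l\omega\sin\phi,\qquad P:=H\omega+\kappa s .
\end{gather*}
As shown in Appendix~\ref{app:eom}, the equations \eqref{eq:reduced} are then $\dot\phi=s$, $\dot h=u$, and
\begin{subequations}\label{eq:skate}
\begin{align}
  \dot w&=\omega(a\omega-ls\cos\phi),\label{eq:w}\\
  \dot P&=-maw\omega,\label{eq:P}\\
  \frac{d}{dt}(\bar I_1s+\kappa\omega+h)
  &=m\g l\sin\phi+\omega\bigl(\kappa's+\tfrac12H'\omega+mlw\cos\phi\bigr).\label{eq:roll}
\end{align}
\end{subequations}
The sliding equilibrium at speed $v$ with the rotor at rest is
\[
  \zeta_v:\qquad \phi=s=\omega=h=0,\quad w=v .
\]
\end{example}

\subsection{Adapted Quasivelocities}
We use $\Gamma$-dependent quasivelocities as in \cite{GO}, but choose them orthogonal for the kinetic energy.
Let $\mathcal{E}_1(r),\dots,\mathcal{E}_n(r)$ be a smooth orthonormal basis of $\mathfrak{d}(r)\cap\ker\bb$.
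Let $\mathcal{H}_1(r),\dots,\mathcal{H}_d(r)\in\mathfrak{d}(r)$ be the vectors orthogonal to this subspace that $\bb$ maps to the standard basis of $\R^d$.
Write
\[
  \xi=\sum_i s_i\mathcal{H}_i+\eta_p,\qquad
  \eta_p:=\sum_j p_j\mathcal{E}_j,\qquad
  \mathcal{G}:=\bigl(\iip{\mathcal{H}_i}{\mathcal{H}_{i'}}\bigr),\qquad
  N:=\mathcal{G}s+h .
\]
Then \eqref{eq:reduced} gives
\[
  \dot p_j=\iip{\xi}{[\xi,\mathcal{E}_j]+\dot{\mathcal{E}}_j},
  \qquad
  \dot N_i=-\partial_iU+\iip{\xi}{[\xi,\mathcal{H}_i]+\dot{\mathcal{H}}_i}.
\]
Neither right-hand side contains $u$ or $h$.
Since $\mathcal{G}$ is invertible and
\begin{equation}\label{eq:u}
  u=\dot N-\dot{\mathcal{G}}s-\mathcal{G}\dot s,
\end{equation}
prescribing $u$ as a smooth function of the state is equivalent to prescribing $\dot s$.

Define a quadratic map $A\colon\R^n\to\R^n$ and $n\times n$ matrices $L_i$, all depending on $r$, by
\[
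  A_j(p):=\iip{\eta_p}{[\eta_p,\mathcal{E}_j]},\qquad
  (L_ip)_j:=\iip{\mathcal{H}_i}{[\eta_p,\mathcal{E}_j]}
  +\iip{\eta_p}{[\mathcal{H}_i,\mathcal{E}_j]+\partial_i\mathcal{E}_j}.
\]
Skew-symmetry of the bracket and orthonormality of the $\mathcal{E}_j$ imply
\begin{equation}\label{eq:skew}
  p\cdot A(p)=0,\qquad p\cdot L_ip=-\iip{\eta_p}{[\eta_p,\mathcal{H}_i]}.
\end{equation}
Sorting terms by their degree in $s$, we obtain
\begin{subequations}
\begin{align}
  \dot p&=A(p)+\sum_i s_iL_ip+O(|s|^2),\label{eq:p}\\
  \dot N_i&=-\partial_iU-p\cdot L_ip+(\text{bilinear in $p$ and $s$})+O(|s|^2).\label{eq:N}
\end{align}
\end{subequations}
Here and in Section~\ref{sec:estimates}, the remainders are homogeneous polynomials in the velocities with coefficients smooth on $\bar{\mathcal{I}}$.
Their $O(\cdot)$ bounds therefore hold uniformly, \textit{for velocities of any size}.

Our second assumption concerns the frozen dynamics $\dot p=A(p)$.

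\begin{assumption}\label{asm:2}
For some choice of the basis $\{\mathcal{E}_j\}$, one of the following holds on all of $\bar{\mathcal{I}}$.
\begin{itemize}
\item[\textup{(N)}] \textup{Neutral case:} $A=0$, and the equations $\partial_iT=L_iT$ have an invertible matrix solution $T(r)$.
\item[\textup{(C)}] \textup{Contracting case:} $n\ge2$; we have $A_1(p)\ge0$, with equality exactly when $p_2=\dots=p_n=0$; and the equations $\partial_iT=(L_i)_{11}T$ have a positive scalar solution $T(r)$.
\end{itemize}
\end{assumption}

\begin{remark}[Scope of Assumption~\ref{asm:2}]
The existence of $T$ is a flatness condition, and it is automatic when $d=1$.
Nothing is assumed about the $O(|s|^2)$ term of \eqref{eq:p}, so even in case (N) the vector $T^{-1}p$ need not be conserved.
If $n=2$, then \eqref{eq:skew} forces $A(p)=(\alpha(r)\cdot p)(p_2,-p_1)$ for some $\alpha(r)\in\R^2$.
Hence for $d=1$ and $n=2$ the assumption holds whenever $\alpha$ vanishes identically or vanishes nowhere.
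In the latter case, rotate the basis so that $\alpha=(0,|\alpha|)$.
\end{remark}

We define variables $c$ and $y$ by
\[
  p=Tc\quad\text{in case (N)},\qquad\qquad
  p=(Tc,y)\in\R\times\R^{n-1}\quad\text{in case (C)},
\]
with the convention $y=0$ in case (N).
In both cases we set
\[
  V(r,c):=U(r)+\tfrac12|T(r)c|^2,\qquad
  \mu:=|T^{-1}p|,\qquad
  \rho:=\sqrt{1+\mu^2},\qquad
  q:=|s|^2+|y|^2 .
\]
Thus $|c|\le\mu\le\rho$.
We call $V$ the \textit{amended potential} and write $\nabla V$ for its gradient in $r$.

\begin{example}[Amended potential of pendulum skate]\label{ex:V}
For the skate,
\[
  \iip{\xi}{\xi}=\bar I_1s^2+2\kappa s\omega+H\omega^2+mw^2
  =\mathcal{G}s^2+mw^2+\frac{P^2}{H},
  \qquad \mathcal{G}=\bar I_1-\frac{\kappa^2}{H}.
\]
So we may take $p=(\pm\sqrt m\,w,\ P/\sqrt H)$, with the sign of $a$ if $a\neq0$.

If $a\neq0$, then \eqref{eq:w} gives $A_1(p)=|a|\sqrt m\,p_2^2/H$ and $(L_1)_{11}=0$.
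Hence (C) holds with $T=1$, and
\begin{equation}\label{eq:V-offset}
  c=\operatorname{sgn}(a)\sqrt m\,w,\qquad y=P/\sqrt H,\qquad
  V=m\g l\cos\phi+\tfrac12c^2 .
\end{equation}
If $a=0$, then \eqref{eq:w} and \eqref{eq:P} show that (N) holds.
Put $G(\phi):=\int_0^\phi l\cos\varphi\,d\varphi/H(\varphi)$ and $w_0:=w+PG(\phi)$.
Then $c$ is a fixed invertible linear function of $(w_0,P)$, and
\begin{equation}\label{eq:V-centered}
  V=m\g l\cos\phi+\frac{P^2}{2H(\phi)}+\frac m2\bigl(w_0-PG(\phi)\bigr)^2 .
\end{equation}
\end{example}

\section{Estimates in Place of First Integrals}
\label{sec:estimates}
For the skate of \cite{GO}, the vector $c$ is constant and $\dot N=-\nabla V$.
In general both identities fail.
The next lemma shows that, after a correction of $N$ and up to a known term linear in $s$, the errors are bounded by a constant times $q$, \textit{however large $c$ is}.

\begin{lemma}\label{lem:estimates}
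Under Assumptions~\ref{asm:1} and~\ref{asm:2} there are constants $C,\delta>0$, depending only on the system, such that the following hold along every solution, for every control.
\begin{enumerate}
\item $|\dot c|\le Cq$.
\item $|\dot\rho|\le|\dot\mu|\le C|s|(|s|+|y|)$ for almost every $t$.
\item In case \textup{(C)} there are matrices $D(r)$ and $F(r)$, with $D+D^T$ positive definite, such that
\[
  \dot c\ge\delta|y|^2-C|s|^2,\qquad \dot y=-c\,(Dy+Fs)+O(q).
\]
\item There are matrices $Z(r)$ and $B(r,c)$, the latter linear in $c$, such that $M:=h+\mathcal{G}s+Zy$ satisfies
\begin{equation}\label{eq:M}
  \dot M=-\nabla V(r,c)+B(r,c)s+R,\qquad |R|\le Cq .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
In case (N), equation \eqref{eq:p} gives $T\dot c=O(|s|^2)$, which proves (i) and (ii).
Also $\partial_i(\frac12|Tc|^2)=p\cdot L_ip$, so \eqref{eq:N} is (iv) with $M=N$.

Now consider case (C).
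A nonnegative quadratic form vanishes exactly on its kernel.
Hence $A_1(p)=y\cdot Sy$ with $S(r)$ positive definite.
Write the other components of $A$ as $p_1^2a_0-p_1\tilde Dy+O(|y|^2)$.
Comparing powers of $p_1$ in $p\cdot A(p)=0$ gives $a_0=0$ and $y\cdot\tilde Dy=y\cdot Sy$.
The formula for $\dot y$ now follows from \eqref{eq:p}, with $D=T\tilde D$.
In the first component of \eqref{eq:p}, the term $\sum_is_i(L_i)_{11}p_1$ equals $\dot Tc$.
Therefore
\[
  T\dot c=y\cdot Sy+O(|s||y|+|s|^2),
\]
which gives (i) and, by Young's inequality, the rest of (iii).

For (ii), use $\mu^2=|p|^2/T^2$ and $p\cdot A(p)=0$ to get
\[
  \frac12\frac{d}{dt}\mu^2
  =\frac1{T^2}\sum_is_i\bigl(p\cdot L_ip-(L_i)_{11}|p|^2\bigr)+O(\mu|s|^2).
\]
The quadratic form in parentheses vanishes when $y=0$, so it is $O(\mu|y|)$.
Dividing by $\mu$ gives the bound wherever $\mu>0$.
The function $\mu$ is locally Lipschitz in $t$, and its derivative vanishes almost everywhere on its zero set.
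Finally, $\dot\rho=\mu\dot\mu/\rho$.

For (iv), expand $p\cdot L_ip=\partial_i(\frac12T^2c^2)+c\,(Wy)_i+O(|y|^2)$ with a matrix $W(r)$.
By \eqref{eq:N} and (iii), for any smooth $Z(r)$,
\[
  \frac{d}{dt}(N+Zy)
  =-\nabla V-c\,(W+ZD)y+(\text{bilinear in $c$ and $s$})+O(q).
\]
Since $D$ is invertible, we may take $Z=-WD^{-1}$.
\end{proof}

\section{Controlled Lagrangian and Global Stabilization}
\label{sec:control}
\subsection{Control Law and Approximate Matching}
Treating $c$ as a parameter, take the controlled Lagrangian
\[
  \tilde\ell(r,s;c):=-\frac\lambda2|s|^2-V(r,c),\qquad\lambda>0,
\]
whose Euler--Lagrange equation is $\lambda\dot s=\nabla V$.
We add two kinds of damping.
One grows with $\rho$ and will dominate the errors in Lemma~\ref{lem:estimates}.
The other is unbounded near $\partial\mathcal{I}$ and will keep $r$ inside the box.

Choose increasing diffeomorphisms $\beta_i\colon(r_i^-,r_i^+)\to\R$ with $\beta_i(0)=0$.
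Write $\beta(r):=(\beta_i(r_i))$ and $\beta':=\operatorname{diag}(\beta_i')$.
Let $M$ and $B$ be any choices satisfying Lemma~\ref{lem:estimates}(iv).
For gains $k,\eps>0$, define the \textit{controlled momentum}
\begin{equation}\label{eq:z}
  z:=M+\lambda s+k\rho\,r+\beta(r).
\end{equation}
Since $z-h$ does not depend on $h$, the variables $(r,s,c,y,z)$ are global coordinates on the phase space.
Our feedback is the smooth torque \eqref{eq:u} determined by
\begin{equation}\label{eq:law}
  \lambda\dot s=\nabla V(r,c)-\bigl(B+k\rho+\beta'\bigr)s-\eps\tanh z,
\end{equation}
where $\tanh$ acts componentwise.
Differentiating \eqref{eq:z} and using \eqref{eq:M} and \eqref{eq:law} gives
\begin{equation}\label{eq:zdot}
  \dot z=-\eps\tanh z+R+k\dot\rho\,r,
  \qquad |R+k\dot\rho\,r|\le C'kq\quad(k\ge1),
\end{equation}
with $C'$ independent of the gains.
This takes the place of the conservation of the controlled momentum in exact matching.

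\begin{remark}[Relation to exact matching]
For the skate with $a=0$ and diagonal $\mathbb{I}$, one has $B=R=0$ and $M=h+\bar I_1s$.
Dropping the terms with $k$, $\beta$, and $\eps$ gives $\dot z=0$, that is, $u=-(\bar I_1+\lambda)\dot s$.
This is the law of \cite{GO}, whose gain $J_1^2/\sigma$ equals $-(\bar I_1+\lambda)$.
The stability condition of \cite[Proposition~19]{GO} is $\lambda>0$.
\end{remark}

\subsection{Global Stabilization}
At a closed-loop equilibrium we have $s=0$.
Then $y=0$ by Lemma~\ref{lem:estimates}(iii), $z=0$ by \eqref{eq:zdot}, and $\nabla V=0$ by \eqref{eq:law}.
Conversely, all such points are equilibria.
So the equilibria are given by
\begin{equation}\label{eq:equilibria}
  s=0,\qquad y=0,\qquad \nabla V(r,c)=0,\qquad h=-k\rho\,r-\beta(r).
\end{equation}
In particular, the rotors are at rest at every equilibrium with $r=0$.

\begin{theorem}[Global stabilization]\label{thm:main}
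Under Assumptions~\ref{asm:1} and~\ref{asm:2} there is a number $k_0$, depending only on the system, such that the feedback \eqref{eq:law} has the following properties for all $k\ge k_0$, $\lambda>0$, and $0<\eps\le1$.
\begin{enumerate}
\item Every solution exists, with $r(t)\in\mathcal{I}$, for all $t\ge0$.
Moreover, $s$, $p$, and $z$ are bounded, $\int_0^\infty q\,dt<\infty$, and $c(t)$ has a limit $c_\infty$.
\item Suppose that, for each $i$,
\begin{equation}\label{eq:sign}
  \pm\partial_iV(r,c_\infty)<0\quad\text{on the face $r_i=r_i^\pm$ of $\bar{\mathcal{I}}$}.
\end{equation}
Then the solution stays in a compact subset of the phase space and approaches the set of equilibria \eqref{eq:equilibria}.
It converges to a single equilibrium if the critical points of $V(\cdot,c_\infty)$ are isolated.
\item Let $r_*\in\mathcal{I}$ be a strict local maximum of $V(\cdot,c_*)$, with $c_*\ge0$ in case \textup{(C)}.
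Then the corresponding equilibrium is stable.
If in addition $\nabla^2V(r_*,c_*)$ is negative definite, and $c_*>0$ in case \textup{(C)}, then every solution starting nearby converges exponentially to an equilibrium.
\end{enumerate}
\end{theorem}

For the last assertion we need a special case of the Lyapunov--Malkin theorem (see \cite{ZBMLM}).

\begin{lemma}\label{lem:LM}
Consider a smooth system $\dot x=f(c,x)$, $\dot c=O(|x|^2)$ near $(c_*,0)$, with $f(c,0)=0$.
Suppose that $\partial_xf(c_*,0)$ is Hurwitz, i.e., all its eigenvalues have negative real part.
Then there is a constant $C$ such that every solution starting near $(c_*,0)$ converges exponentially to an equilibrium and satisfies $|x(t)|+|c(t)-c(0)|\le C|x(0)|$ for all $t\ge0$.
\end{lemma}

\begin{proof}
A quadratic Lyapunov function for $\partial_xf(c_*,0)$ gives $|x(t)|\le Ce^{-\gamma t}|x(0)|$, for some $\gamma>0$, while the solution stays in a small fixed neighborhood.
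During that time $|c(t)-c(0)|=O(|x(0)|^2)$.
So a solution starting close enough never leaves the neighborhood, and $\dot c$ decays exponentially too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k\ge1$.
The constants $C_1,C_2,C_3,\Lambda,K$ below depend only on the system.
All functions that we differentiate are locally Lipschitz along solutions, and the differential inequalities hold almost everywhere.

\smallskip\noindent\textit{Step 1: the controlled energy.}
Set
\[
  \mathcal{W}:=\frac\lambda2|s|^2-V(r,c)+\frac1k\sum_i\log\cosh z_i .
\]
By \eqref{eq:law} and \eqref{eq:zdot},
\begin{align*}
  \dot{\mathcal{W}}
  ={}&-s\cdot(B+k\rho+\beta')s-\eps s\cdot\tanh z-\partial_cV\cdot\dot c\\
  &-\frac\eps k|\tanh z|^2+\frac1k\tanh z\cdot(R+k\dot\rho\,r).
\end{align*}
Here $\beta'\ge0$, both $B$ and $\partial_cV$ are $O(\rho)$, $\dot c=O(q)$, and $\tanh z$ is bounded.
Since $\eps\le1\le\rho$,
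\[
  \eps|s||\tanh z|\le\frac k2\rho|s|^2+\frac{\eps}{2k}|\tanh z|^2 .
\]
Hence there is $C_1$, which we also take large enough that $\|B\|\le C_1\rho$, such that
\begin{equation}\label{eq:Wdot}
  \dot{\mathcal{W}}\le-\frac k2\rho|s|^2-\frac{\eps}{2k}|\tanh z|^2+C_1\rho q .
\end{equation}

\smallskip\noindent\textit{Step 2: dissipation of $y$.}
For a constant $c_*$, define
\[
  \Phi_{c_*}:=|c-c_*|\quad\text{in case (N)},\qquad
  \Phi_{c_*}:=|c-c_*|+\Lambda(\mu-c)\quad\text{in case (C)}.
\]
In case (C), parts (ii) and (iii) of Lemma~\ref{lem:estimates} and Young's inequality give
\[
  \frac{d}{dt}(\mu-c)\le-\frac\delta2|y|^2+O(|s|^2).
\]
Also $\frac{d}{dt}|c-c_*|\le Cq$.
Fix $\Lambda\ge\max\{1,2(C+1)/\delta\}$.
Then in both cases, with $C_2$ independent of $c_*$,
\begin{equation}\label{eq:Phi}
  \dot\Phi_{c_*}\le-|y|^2+C_2|s|^2,\qquad
  \mu\le\Phi_0,\qquad \rho\le1+\Phi_0\le C_3\rho .
\end{equation}
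We now fix
\[
  K:=\max\Bigl\{C_1+1,\ \max_{\bar{\mathcal{I}}}\|T\|^2\Bigr\},\qquad
  k_0:=2\bigl(C_1+1+KC_2\max\{2C_3,4\}\bigr),
\]
and let $k\ge k_0$.

\smallskip\noindent\textit{Step 3: proof of \textup{(i)}.}
Put $\mathcal{V}:=\mathcal{W}+K(1+\Phi_0)^2$.
By \eqref{eq:Phi}, the second term has derivative at most $-2K\rho|y|^2+2KC_2C_3\rho|s|^2$.
Adding \eqref{eq:Wdot} gives
\[
  \dot{\mathcal{V}}\le-\rho q-\frac{\eps}{2k}|\tanh z|^2 .
\]
On the other hand, $V\le\max U+K\mu^2/2$, so
\[
  \mathcal{V}\ge\frac\lambda2|s|^2+\frac K2\mu^2+\frac1k\sum_i\log\cosh z_i-\max_{\bar{\mathcal{I}}}U .
\]
Thus $s$, $p$, and $z$ are bounded on the maximal forward interval of existence, and $q$ and $|\tanh z|^2$ are integrable on it.
By \eqref{eq:M}, $\dot M$ is bounded too.
If the interval were finite, $M$ would be bounded, and then so would $\beta(r)$ by \eqref{eq:z}.
The solution would stay in a compact subset of the phase space, contradicting maximality.
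So it exists for all $t\ge0$.
Finally, $c$ converges because $|\dot c|\le Cq$.

\smallskip\noindent\textit{Step 4: proof of \textup{(ii)}.}
Fix $i$.
By \eqref{eq:z}, the sum $M_i+\beta_i(r_i)$ is bounded, so $r_i$ is close to $r_i^+$ whenever $M_i$ is sufficiently negative.
By \eqref{eq:sign}, there are therefore $t_0,M_0,\gamma>0$ such that
\[
  t\ge t_0\ \text{ and }\ M_i\le-M_0\quad\Longrightarrow\quad-\partial_iV(r,c)\ge\gamma .
\]
Since $B$ is bounded along the solution, $|Bs+R|\le\gamma+C''q$ for a constant $C''$ depending on the solution.
So $\dot M_i\ge-C''q$ at all such times, and
\[
  M_i(t)\ge\min\{M_i(t_0),-M_0\}-C''\int_0^\infty q\,dt\qquad(t\ge t_0).
\]
The opposite face gives an upper bound in the same way.
Hence $M$ and $\beta(r)$ are bounded, and the solution stays in a compact set.

The integrable functions $q$ and $|\tanh z|^2$ are then uniformly continuous, so they tend to zero.
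The positive limit set of the solution is thus a compact, connected, invariant subset of $\{s=0,\ y=0,\ z=0,\ c=c_\infty\}$.
Invariance and \eqref{eq:law} give $\nabla V=0$ on it.
This proves (ii).

\smallskip\noindent\textit{Step 5: proof of \textup{(iii)}.}
Let $\rho_*:=\sqrt{1+|c_*|^2}$, and work in a neighborhood of the equilibrium where $\rho_*/2\le\rho\le2\rho_*$.
Put
\[
  \mathcal{V}_*:=\mathcal{W}+V(r_*,c_*)+2K\rho_*\Phi_{c_*}.
\]
By \eqref{eq:Wdot} and \eqref{eq:Phi},
\[
  \dot{\mathcal{V}}_*\le\rho\Bigl(-\frac k2|s|^2+C_1q-K|y|^2+4KC_2|s|^2\Bigr)\le0 .
\]
Since $|V(r,c)-V(r,c_*)|\le\frac32K\rho_*|c-c_*|$, we also have
\[
  \mathcal{V}_*\ge\frac\lambda2|s|^2+\frac1k\sum_i\log\cosh z_i
  +\bigl(V(r_*,c_*)-V(r,c_*)\bigr)+\frac K2\rho_*\Phi_{c_*}.
\]
The function $\Phi_{c_*}\ge0$ vanishes exactly when $c=c_*$ and $y=0$; in case (C) this uses $c_*\ge0$.
So $\mathcal{V}_*$ vanishes at the equilibrium and is positive at all other nearby points.
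This proves stability.

Under the additional hypotheses, the nearby critical points of $V$ form a smooth graph $r=r_*(c)$.
Put $\tilde r:=r-r_*(c)$ and $x:=(z,\tilde r,s,y)$.
The linearization in $x$ is triangular:
\begin{equation}\label{eq:linear}
  \dot z=-\eps z,\qquad
  \lambda\ddot{\tilde r}+(B+k\rho_*+\beta')\dot{\tilde r}-\nabla^2V\,\tilde r=-\eps z,\qquad
  \dot y=-c_*(Dy+Fs),
\end{equation}
where the last equation is absent in case (N).
With $z=0$, the middle equation has the positive definite energy $\frac\lambda2|s|^2-\frac12\tilde r\cdot\nabla^2V\tilde r$.
Its derivative is at most $-(k-C_1)|s|^2$, so this block is Hurwitz by LaSalle's principle.
The last block is Hurwitz because $c_*>0$ and $D+D^T$ is positive definite.
Lemma~\ref{lem:LM} finishes the proof.
\end{proof}

\section{Stabilization of Pendulum Skate with Arbitrary Offset}
\label{sec:skate}
\subsection{Global Convergence}
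For the skate we take $\beta(\phi)=\tan\phi$.
When $a\neq0$ the feedback is elementary.
Indeed, set
\[
  M:=h+\bar I_1s+\kappa\omega+\frac la P\cos\phi
  =h+\mathcal{G}s+\Bigl(\frac\kappa H+\frac la\cos\phi\Bigr)P .
\]
The terms containing $w$ cancel between \eqref{eq:P} and \eqref{eq:roll}, leaving
\begin{equation}\label{eq:M-skate}
  \dot M=m\g l\sin\phi+\omega\bigl(\kappa's+\tfrac12H'\omega\bigr)-\frac la\,sP\sin\phi .
\end{equation}
As $\omega=(P-\kappa s)/H$, this is \eqref{eq:M} with $B=0$.
With
\[
  \rho=\sqrt{1+mw^2+P^2/H},\qquad z=M+\lambda s+k\rho\phi+\tan\phi,
\]
the torque determined by \eqref{eq:law} is
\begin{align*}
  u={}&m\g l\sin\phi+\tfrac12H'\omega^2+mlw\omega\cos\phi
  +\frac\kappa H\bigl(maw\omega+H's\omega+\kappa's^2\bigr)\\
  &+\frac{\mathcal{G}}{\lambda}\Bigl(m\g l\sin\phi+(k\rho+\sec^2\phi)s+\eps\tanh z\Bigr).
\end{align*}

\begin{theorem}[Global balancing of pendulum skate]\label{thm:skate}
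Consider the skate of Example~\ref{ex:skate}, with any $a\in\R$, any $l>0$, and any positive definite $\mathbb{I}$.
Apply the feedback \eqref{eq:law} with gains as in Theorem~\ref{thm:main}.
Then no solution with $|\phi(0)|<\pi/2$ ever falls, and $\zeta_v$ is stable whenever $av\ge0$.
Moreover:
\begin{enumerate}
\item If $a\neq0$, every solution converges to some $\zeta_v$.
For all initial conditions outside a set of Lebesgue measure zero, $av>0$ and the convergence is exponential.
\item If $a=0$, then $P$ is conserved, and every solution with $|I_{23}|P^2<m\g l\,I_{22}^2$ converges to an equilibrium \eqref{eq:equilibria}.
This covers all solutions when $I_{23}=0$, and in particular when $\mathbb{I}$ is diagonal.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:skate}.
\end{proof}

\begin{remark}
When $a=0$, equation \eqref{eq:P} shows that no torque can change $P$.
A solution with $P\neq0$ therefore cannot converge to straight sliding.
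Its limit in (ii) is a steady turn or spin, with the rotor momentum given by \eqref{eq:equilibria}.
\end{remark}

\subsection{Backward Sliding}
It remains to treat the equilibria with $av<0$.
Here the answer depends on the product of inertia $\kappa(0)=I_{13}-mal$, which couples leaning to turning.

\begin{theorem}[Stabilizable sliding equilibria]\label{thm:sharp}
For the skate of Example~\ref{ex:skate}, the equilibrium $\zeta_v$ can be made stable by a smooth feedback defined near it if and only if $av\ge0$ or $I_{13}\neq mal$.
More precisely, let $a\neq0$.
\begin{enumerate}
\item If $I_{13}=mal$ and $av<0$, then $\zeta_v$ has a neighborhood with the following property: from certain initial states arbitrarily close to $\zeta_v$, the solution leaves it under every locally integrable control.
\item If $I_{13}\neq mal$, there is a smooth feedback on $\{aw<0\}$ that makes every backward $\zeta_v$ stable.
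By switching to it from \eqref{eq:law} at most once, one obtains a controller under which no solution falls, every solution converges to some $\zeta_v$, and $\zeta_v$ is stable for all $v\in\R$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\subsection{Obstructions}
The next result explains why we leave the final speed free, why we use a switch, and why exact matching is not enough.

\begin{proposition}\label{prop:obstructions}
For the skate of Example~\ref{ex:skate}:
\begin{enumerate}
\item No $C^1$ state feedback makes any $\zeta_v$ asymptotically stable.
\item Let $a\neq0$, and consider a $C^1$ feedback on the phase space whose equilibria are exactly the $\zeta_v$, $v\in\R$.
Its linearization cannot have four eigenvalues with negative real part both at a forward and at a backward sliding equilibrium.
\item If $av<0$, then $\zeta_v$ is unstable under the matching law $u=\gamma\dot s$ of \cite{GO}, for every gain $\gamma$ for which the closed loop can be solved for the accelerations at $\zeta_v$.
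\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:obstructions}.
\end{proof}

\appendix
\section{Deferred Proofs}
\subsection{Derivation of (\ref{eq:skate})}
\label{app:eom}
Let $\mathbf{n}:=\bGamma\times\bE_1=d\bGamma/d\phi$.
In the right-handed orthonormal frame $(\bE_1,\mathbf{n},\bGamma)$, which up to order and sign is the hybrid frame of \cite{GP}, we have $\bOmega=(s,0,\omega)$ and $\bA=(a,-l\sin\phi,l\cos\phi)$.
Put $w_\perp:=a\omega-ls\cos\phi$.
The momenta associated with $\iip{\cdot}{\cdot}$ are
\begin{align*}
  \mathbf{Q}&:=m(\bY+\bOmega\times\bA)=m\,(w,\ w_\perp,\ -ls\sin\phi),\\
  \bPi&:=\mathbb{I}\bOmega+\bA\times\mathbf{Q}
  =\bigl(\bar I_1s+\kappa\omega,\ \ \kappa's+\tfrac12H'\omega+mlw\cos\phi,\ \ P+mlw\sin\phi\bigr).
\end{align*}
Take $\eta=(\mathbf{0},\bE_1)$, $(\bGamma,\mathbf{0})$, and $(\bE_1,\mathbf{0})$ in \eqref{eq:reduced}.
Since $\bOmega\times\bE_1=\omega\mathbf{n}$ and $\bOmega\times\bGamma=-\dot{\bGamma}$, we obtain
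\[
  \dot w=\omega w_\perp,\qquad
  \frac{d}{dt}(\bPi\cdot\bGamma)=-mvw_\perp,\qquad
  \frac{d}{dt}(\bPi\cdot\bE_1)=\omega\,\bPi\cdot\mathbf{n}+m\g l\sin\phi-u .
\]
The first and third equations are \eqref{eq:w} and \eqref{eq:roll}.
The second gives
\[
  \dot P=-mvw_\perp-ml\omega w_\perp\sin\phi-mlws\cos\phi
  =-mw(w_\perp+ls\cos\phi)=-maw\omega .
\]

\subsection{Proof of Theorem \ref{thm:skate}}
\label{app:skate}
No solution falls, by Theorem~\ref{thm:main}(i).

Let $a=0$.
At $\zeta_v$ we have $P=0$, so \eqref{eq:V-centered} has a strict maximum at $\phi=0$.
Theorem~\ref{thm:main}(iii) gives stability.
At $\phi=\pm\pi/2$ we have $G'=0$, $H=I_{22}$, and $H'=-2I_{23}$.
Hence
\[
  \partial_\phi V(\pm\pi/2,c)=\mp m\g l+I_{23}P^2/I_{22}^2 .
\]
Since $P$ is constant, \eqref{eq:sign} holds whenever $|I_{23}|P^2<m\g l\,I_{22}^2$.
The function $V(\cdot,c_\infty)$ is then analytic and nonconstant, so its critical points are isolated.
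Theorem~\ref{thm:main}(ii) proves part~(ii).

Let $a\neq0$.
The potential \eqref{eq:V-offset} satisfies \eqref{eq:sign} for all $c$.
Its only critical point in $\mathcal{I}$ is the nondegenerate maximum $\phi=0$.
By \eqref{eq:equilibria}, the equilibria are exactly the $\zeta_v$, and at $\zeta_v$ the variable $c$ has the sign of $av$.
So Theorem~\ref{thm:main} gives convergence of every solution, stability for $av\ge0$, and exponential convergence when the limit has $av>0$.
It remains to show that the initial states with limit $av\le0$ form a null set.

By \eqref{eq:linear} and \eqref{eq:P}, the eigenvalues at $\zeta_v$ are $0$, $-mav/H(0)$, and the three eigenvalues of a Hurwitz block acting on $\psi:=(z,\phi,s)$.
We use two standard facts about an equilibrium of a smooth vector field.
\begin{itemize}
\item If some eigenvalue has positive real part, then the solutions that stay in a sufficiently small neighborhood for all $t\ge0$ lie in a $C^1$ submanifold of positive codimension \cite[Theorem~III.7]{Sh}.
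\item The solutions that converge to the equilibrium exponentially eventually lie in a $C^1$ submanifold whose dimension is the number of eigenvalues with negative real part \cite[Chapter~IX, Theorem~6.1]{Ha}.
\end{itemize}
The time-$j$ maps of the flow, $j\in\mathbb{N}$, are diffeomorphisms onto their images, so they pull null sets back to null sets.
Countably many neighborhoods as in the first fact cover the backward equilibria.
Hence the initial states with a backward limit form a null set.
By the second fact, it now suffices to prove that every solution converging to $\zeta_0$ does so exponentially.

Along such a solution, \eqref{eq:law} and \eqref{eq:zdot} give $\dot\psi=\mathsf{A}\psi+o(|\psi|)+O(y^2)$ with $\mathsf{A}$ Hurwitz.
So there are a positive definite quadratic form $\mathcal{Q}(\psi)$ and a constant $C_4$ such that
\begin{equation}\label{eq:Q}
  \dot{\mathcal{Q}}\le-|\psi|^2+C_4y^4\qquad\text{for large }t .
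\end{equation}
Parts (ii) and (iii) of Lemma~\ref{lem:estimates} give $\frac{d}{dt}(2\mu+c)\ge\frac\delta2y^2-C_5s^2$ for some $C_5>0$.
Therefore, for large $t$,
\[
  \frac{d}{dt}\bigl(2\mu+c-C_5\mathcal{Q}\bigr)\ge\frac\delta2y^2-C_4C_5y^4\ge0 .
\]
The function in parentheses tends to zero, so it is eventually nonpositive.
Thus
\[
  |y|\le\mu\le2\mu+c\le C_5\mathcal{Q}.
\]
Now \eqref{eq:Q} reads $\dot{\mathcal{Q}}\le-|\psi|^2+O(\mathcal{Q}^4)$.
Hence $\mathcal{Q}$ decays exponentially, and so does $\mu=\sqrt{c^2+y^2}$.
\qed

\subsection{Proof of Theorem \ref{thm:sharp}}
\label{app:sharp}
The equivalence follows from (i), (ii), and Theorem~\ref{thm:skate}.

(i) Here $\kappa=I_{12}\sin\phi$, so $\chi(\phi):=\int_0^\phi(\kappa/H)\,d\varphi$ does not change sign on $\mathcal{I}$.
Choose $\iota\in\{\pm1\}$ with $\iota\chi\le0$, and put $\hat P:=\iota(P-maw\chi)$.
Since $\omega=P/H-\dot\chi$, equation \eqref{eq:P} gives
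\[
  \frac{d\hat P}{dt}=-\frac{maw}{H}\hat P-\iota\chi\Bigl(\frac{(maw)^2}{H}+ma\dot w\Bigr).
\]
By \eqref{eq:w}, $\dot w$ is a function of the state alone and vanishes at $\zeta_v$.
So on a small bounded neighborhood of $\zeta_v$, the last factor is positive and $-maw/H\ge\nu_0$ for some $\nu_0>0$.
If $\hat P(0)>0$, then $\hat P(t)\ge e^{\nu_0t}\hat P(0)$ until the solution leaves this neighborhood, whatever the control.
Such initial states exist arbitrarily close to $\zeta_v$.

(ii) Use the coordinates $w$ and $x:=(M,\phi,s,P)$, with input $f:=\dot s$.
Then $\dot w=O(|x|^2)$.
By \eqref{eq:P} and \eqref{eq:M-skate}, the linearization in $x$ at $\zeta_v$ is
\begin{equation}\label{eq:open-loop}
  \dot M=m\g l\,\phi,\qquad\dot\phi=s,\qquad\dot s=f,\qquad
  \dot P=-\nu\bigl(P-\kappa(0)s\bigr),\qquad\nu:=\frac{mav}{H(0)} .
\end{equation}
We show by the Hautus test that this system is controllable when $\nu\kappa(0)\neq0$.
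A left eigenvector $(e_M,e_\phi,0,e_P)$ that annihilates the input direction, with eigenvalue $\tau$, must satisfy
\[
  \tau e_M=0,\qquad m\g l\,e_M=\tau e_\phi,\qquad
  e_\phi+\nu\kappa(0)e_P=0,\qquad(\tau+\nu)e_P=0 .
\]
If $e_P\neq0$, then $\tau=-\nu\neq0$, so $e_M=e_\phi=0$, which contradicts the third equation.
If $e_P=0$, then $e_\phi=e_M=0$.
So there is no such eigenvector.

Pole placement gives a unique row vector $\mathsf{K}(v)$ for which $f=\mathsf{K}(v)x$ puts all four eigenvalues at $-1$.
By Ackermann's formula, it is smooth on $\{av<0\}$.
Under the feedback $\dot s=\mathsf{K}(w)x$, Lemma~\ref{lem:LM} applies at every backward $\zeta_v$ and gives stability.

By that lemma and a partition of unity, there is a continuous function $\Delta$ on $\{aw<0\}$, with $0<\Delta(w)\le|w|$, that has the following property.
Every solution of this second closed loop that starts in
\[
  \mathcal{O}:=\{aw<0,\ |x|\le\Delta(w)\}
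\]
converges to a sliding equilibrium and satisfies
\begin{equation}\label{eq:trap}
  |x(t)|+|w(t)-w(0)|\le\min\{1,|w(0)|/2\}\qquad\forall t\ge0 .
\end{equation}
In particular, it stays in $\{aw<0\}$ and does not fall.

Now apply \eqref{eq:law} until the state first lies in $\mathcal{O}$, and apply the second feedback from then on.
A solution that meets $\mathcal{O}$ has a first such time, because $\mathcal{O}\cup\{\zeta_0\}$ is closed and $\zeta_0$ is an equilibrium.
Whether or not the switch occurs, the solution does not fall and converges to some $\zeta_v$.
Solutions starting near a forward $\zeta_v$ never switch, and those starting near a backward $\zeta_v$ switch at once.
So all these equilibria are stable.
A solution starting near $\zeta_0$ stays near it before the switch by Theorem~\ref{thm:skate}, and after the switch by \eqref{eq:trap}.
\qed

\subsection{Proof of Proposition \ref{prop:obstructions}}
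\label{app:obstructions}
(i) By Brockett's theorem~\cite{Br}, if a $C^1$ feedback makes an equilibrium asymptotically stable, then the values of the control vector field, over all states and inputs, cover a neighborhood of $0$.
Here $\dot\phi=0$ forces $\dot w=a\omega^2$, which cannot take both signs.

(ii) Write the closed loop as $\dot s=f(w,x)$ in the coordinates of Appendix~\ref{app:sharp}.
One eigenvalue at $\zeta_v$ is zero.
By \eqref{eq:open-loop}, the product of the other four is $-m\g l\,\nu\,\partial_Mf(v,0)$.
If all four have negative real part, this product is positive, so $av\,\partial_Mf(v,0)<0$.
On the other hand, every zero of $f$ in the plane $\phi=s=P=0$ is an equilibrium.
Hence $f$ vanishes on the line $M=0$ of this plane and has constant sign on the half-plane $M>0$.
So $\partial_Mf(v,0)$ cannot take both signs as $v$ varies.

(iii) Put $\tilde I:=\bar I_1+\gamma$, and evaluate $H$ and $\kappa$ at $\phi=0$.
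Solvability for the accelerations means $\tilde IH\neq\kappa^2$.
The linearization of \eqref{eq:skate} at $\zeta_v$ contains the closed subsystem
\[
  \tilde I\ddot\phi+\kappa\dot\omega=m\g l\,\phi+mlv\,\omega,\qquad
  H\dot\omega+\kappa\ddot\phi=-mav\,\omega .
\]
Up to a nonzero factor, its characteristic polynomial is
\[
  (\tilde IH-\kappa^2)\tau^3+mv(a\tilde I+l\kappa)\tau^2-m\g lH\,\tau-m^2\g l\,av .
\]
If all roots of a real polynomial lie in the closed left half-plane, then its nonzero coefficients have the same sign.
For $av<0$ the last two coefficients above have opposite signs.
So some root has positive real part, and $\zeta_v$ is unstable.
\qed

\end{document}
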